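# Sum-of-Squares Relaxations Need $D^{K-o(1)}$ Generic Points to Segment $K$ Subspaces of Low Codimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Noiseless generic points on $K$ subspaces of dimension $d$ in $\mathbb R^D$ determine their segmentation once each subspace holds $d+1$ of them, however correlated they are. We ask how many points a convex relaxation needs to give the same guarantee for all generic data. We answer this for the sum-of-squares hierarchy, applied to the formulation with labels and projectors, when $K$ is fixed and the codimension $D-d$ is $D^{o(1)}$. The answer is $D^{K-o(1)}$, the cost of generalized PCA. A constant level is exact with $O(D^K)$ points. With $D^{K-\varepsilon}$ points, every arrangement of subspaces carries an open set of data on which level $D^{\Omega(\varepsilon/K)}$ cannot determine whether any two points belong together, under any invertible linear preconditioner. For hyperplanes, without preconditioning, exactness also fails on an entire ball of inverse-polynomial radius. These lower bounds are unconditional. They concern this hierarchy, not all algorithms.

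## 1. Introduction

Fitting one subspace to data is an eigenvalue problem. Fitting several is harder, because we must also decide which points go together. This task is called subspace segmentation, and most guarantees for it come from convex programs. They usually require subspaces that are independent, or well separated and evenly sampled.

Formally, let $\mathcal S_1,\dots,\mathcal S_K\subset\mathbb R^D$, with $K\ge2$, be distinct subspaces of dimension $d$ and codimension $c=D-d\ge1$. We observe $X=[x_1,\dots,x_N]$ with $x_j\in\mathcal S_{\pi(j)}$, and $N_k$ points carry label $k$. The goal is to find $\pi$ up to renaming. Equivalently, we want the affinity matrix whose $(i,j)$ entry indicates whether $\pi(i)=\pi(j)$.

Wang et al. (2015) questioned whether convex relaxation suits this problem, since the data we wish to cluster are strongly correlated. They proposed the *generic subspace model*, in which an arbitrary configuration is randomly perturbed by an arbitrarily small amount $\alpha$, with the points staying on their subspaces. In this model they showed that global minimizers of a non-convex multi-task objective segment correctly once $N_k>d$. They did not show that such a minimizer can be computed.

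It is natural to hope that a strong enough convex relaxation would give the same guarantee efficiently. We settle this for the sum-of-squares (SoS) hierarchy in low codimension. There are three contributions.

- An upper bound: level $K^3$ is exact on generic data once $N_k\ge\binom{d+K-1}{K}$ (Theorem 1).
- A lower bound with the same exponent for fixed $K$ and $c=D^{o(1)}$. It holds on an open set of data, for every arrangement and preconditioner, up to a polynomially large level (Theorem 2).
- For hyperplanes, a lower bound with this exponent that survives every perturbation of relative size $D^{-K-2}$ (Theorem 3).

## 2. Limitations of Current Results

**Self-Expressive Methods:** Sparse subspace clustering (Elhamifar & Vidal, 2013) and low-rank representation (Liu et al., 2013) give block-diagonal affinities on independent subspaces. Guarantees for dependent subspaces, such as that of Soltanolkotabi & Candès (2012), restrict the angles and the spread of the points. The generic model restricts neither.

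**Algebraic Methods:** Generalized PCA (Vidal et al., 2005; Tsakiris & Vidal, 2017) interpolates the data by polynomials of degree $K$. It needs no geometric assumptions, but it uses on the order of $D^K$ points. Related liftings have been analyzed for smoothed data (Bhaskara et al., 2019). Moment relaxations have also been applied to segmentation (Ozay et al., 2010; Cheng et al., 2016; Silvestri et al., 2016) and to list-decodable subspace recovery (Raghavendra & Yau, 2020).

**Lower Bounds:** Worst-case reductions, such as that of Hardt & Moitra (2013) for robust subspace recovery, produce degenerate configurations and do not cover generic perturbations.

Two SoS lower bounds for Gaussian data are closest to ours. Ghosh et al. (2020) treat two parallel affine hyperplanes and $D^{3/2-\varepsilon}$ points, at polynomial degree. This corresponds to $K=2$ and $c=1$. Diakonikolas et al. (2024) reach $D^{(1-\varepsilon)K}$ points when a hidden distribution matches $2K-1$ Gaussian moments. Their degree is below $\sqrt{\log D}$, their constraints concern empirical moments, and their hypotheses exclude a hidden distribution supported on $K$ values.

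Matching Gaussian moments cannot give the exponent $K$ in general codimension. Any distribution on the arrangement gives some subspace mass at least $1/K$. If four Gaussian moments were matched, the squared distance to that subspace would have mean $c$ and variance $2c$. Chebyshev's inequality would then force $c\le2K$. Our lower bounds use structured data instead.

## 3. Sum-of-Squares Relaxations for Subspace Segmentation

**The Hierarchy:** Let $s_{jk}$ indicate that point $j$ receives label $k$. Let the symmetric matrix $\Pi_k$ project onto the orthogonal complement of the $k$-th fitted subspace. Segmentations are the real solutions of

$$
\Pi_k^2=\Pi_k,\quad \operatorname{tr}\Pi_k=c,\quad s_{jk}s_{jl}=\delta_{kl}s_{jk},\quad \sum_k s_{jk}=1,\quad s_{jk}\Pi_kx_j=0. \tag{1}
$$

A *level-$t$ solution* is a linear functional $L$ on polynomials of degree at most $2t$ with three properties:

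- $L(1)=1$;
- $L(f^2)\ge0$ whenever $\deg f\le t$;
- $L$ annihilates every multiple, of degree at most $2t$, of each equation in (1).

These conditions define a semidefinite program of size $(KND)^{O(t)}$ (Parrilo, 2000; Lasserre, 2001). The program is told both $K$ and $d$. A solution yields the affinities

$$
a_{ij}(L)=L\Big(\sum_k s_{ik}s_{jk}\Big).
$$

Minimizing the residual $\sum_{j,k} s_{jk}\|\Pi_kx_j\|^2$, instead of imposing the last equation of (1), does not evade our lower bounds. The solutions we construct have residual zero.

**Stability of Spurious Solutions:** A spurious solution for one specially chosen $X$ says nothing about the generic model. Perturbing $X$ can enlarge the span of the constraints or destroy positivity. We prevent both failures, in two different ways.

For Theorem 2 we start from a configuration with so many real solutions that they detect every low-degree polynomial not forced to vanish. All low-degree relations among its constraints are generated by relations involving few points, and these survive perturbation. The principle that lifting relations gives a flat deformation is classical (Artin, 1976).

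For Theorem 3 we start from sparse equations on the Boolean cube. We borrow Gaussian quadrature as a moment-matching device (Diakonikolas et al., 2017), the knapsack functional of Grigoriev (2001), and closures with local orthogonalization (Barak et al., 2015; Kothari et al., 2017). The final projection onto the constraints follows Ghosh et al. (2020). The new ingredients are a quantitative division lemma and a residue expansion that carries the solution to the perturbed equations.

## 4. Analysis

All proofs are in the supplementary material that follows the references.

**Definition 1 (Generic Data).** *The data are* generic *if $(x_1,\dots,x_N)$ has a joint density on $\prod_j\mathcal S_{\pi(j)}$.*

Conditional on the subspaces, this covers the model of Wang et al. (2015) with equal dimensions and perturbations that have densities. The following elementary fact is the analogue for (1) of their global optimality result.

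**Lemma 1.** *For generic data with all $N_k>d$, almost surely the only real solutions of (1) are the true segmentation and its relabelings.*

**Definition 2 (Exact and Blind Levels).** *Level $t$ is* exact *on $X$ if every level-$t$ solution has the true affinity matrix. It is* blind *on $X$ if, for every assignment $\sigma$ of labels to at most $t$ points, some level-$t$ solution has $L\big(\prod_j s_{j\sigma(j)}\big)=1$.*

At a blind level $t\ge2$, each off-diagonal affinity can be made $0$ and can be made $1$. We first show that enough data make a constant level exact.

**Theorem 1.** *For generic data with all $N_k\ge\binom{d+K-1}{K}$, level $K^3$ is almost surely exact.*

The proof carries out the interpolation argument of generalized PCA inside the hierarchy. Our main result shows that this argument is essentially the best the hierarchy can do.

**Theorem 2.** *Let $K\ge2$ and $c,t\ge1$, and suppose that*

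$$
N\le\left(\frac{d}{200\,K^3c^2t^2\log_2D}\right)^{K}. \tag{2}
$$

*For every arrangement $\mathcal S_1,\dots,\mathcal S_K$ and labeling $\pi$, there are points $b_j\in\mathcal S_{\pi(j)}$ and an open neighborhood $\mathcal U\subset\mathbb R^{D\times N}$ of $B=[b_1,\dots,b_N]$ with the following property. Level $t$ is blind on $QX\Phi$ for every $X\in\mathcal U$, every invertible $Q$, and every invertible diagonal $\Phi$.*

The arrangement is arbitrary, so small angles are not the cause. The matrices $Q$ and $\Phi$ may depend on $X$, so whitening and column normalization do not help. A generic subspace model centered at $B$, with bounded perturbations and small $\alpha$, always lands in $\mathcal U$. This gives the following.

**Corollary 1.** *Fix $K\ge2$ and $0<\varepsilon<1$, and let $D$ be large. Suppose that $c\le D^{\varepsilon/(5K)}$, all $N_k>d$, and $N\le D^{K-\varepsilon}$. There is a generic subspace model with these parameters in which, almost surely, the segmentation is unique and level $\lfloor D^{\varepsilon/(5K)}\rfloor$ is blind.*

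Thus, for fixed $K$ and $c=D^{o(1)}$, the sample exponent of the hierarchy is exactly $K$, while the exponent for identifiability is $1$.

Theorem 2 does not bound the size of $\mathcal U$. For hyperplanes, a second construction gives a radius whose exponent does not depend on the level.

**Theorem 3.** *Fix $K\ge2$ and $0<\varepsilon<1$. Let $c=1$, let $D$ be large, and let $N\le D^{K-\varepsilon}$. For every arrangement and labeling there are unit vectors $b_j\in\mathcal S_{\pi(j)}$ with the following property. Whenever $\|x_j-b_j\|_2\le D^{-K-2}$ for all $j$, there is a solution $L$ of level $\lfloor D^{\varepsilon/(150K)}\rfloor$ such that*

$$
a_{ij}(L)=a_K+o(1)\qquad\text{for all }i\ne j .
$$

*Here $a_K\in(0,1)$ depends only on $K$, and the error tends to zero uniformly as $D\to\infty$.*

The perturbation may be adversarial, and the resulting affinities are asymptotically constant.

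Neither lower bound requires $X$ to stay on the subspaces. If $N>Kd$, almost every matrix in these neighborhoods has no segmentation at all, yet the relaxation remains feasible.

## 5. Conclusions

In low codimension, the sum-of-squares hierarchy cannot reproduce the guarantee of non-convex global optimization under the generic subspace model until it has nearly as many points as generalized PCA. For hyperplanes this remains true under inverse-polynomial smoothing.

These results describe what the relaxation can determine or certify. The true segmentation remains feasible, and another method might find it. Indeed, some noiseless clustering problems escape SoS lower bounds (Zadik et al., 2022). We leave open the exponent in large codimension and the analogue of Theorem 3 for $c>1$.

---

# Supplementary Material

Auxiliary notation is local to each section.

## A. Proofs of Lemma 1 and Theorem 1

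**Proof of Lemma 1.** By Rado (1942), a list of subspaces has linearly independent representatives if every $m$ of its members span at least $m$ dimensions. This applies to any list of $d+1$ of our subspaces that are not all equal. Hence, almost surely, any $d+1$ points not all from one cluster are independent. Also, almost surely, any $d$ points of a cluster span its subspace, and no point lies in a second $\mathcal S_k$.

Any other $d$-dimensional subspace therefore contains at most $d$ points. A solution that omits $m\ge1$ true subspaces would have to cover at least $m(d+1)$ points with at most $m$ other subspaces, which is impossible. ∎

**Proof of Theorem 1.** Write $f\equiv g$ if $f-g$ is a polynomial combination of the equations (1). Write $f\preceq g$ if $g-f$ is congruent to a sum of squares. Both relations are preserved under multiplication by a sum of squares.

Call a sum of squares $f$ *null* if $f\preceq0$. Every identity below has degree at most $K^2(K-1)+8\le2K^3$, so each level-$K^3$ solution vanishes on the null polynomials we obtain. Let $E_l$ be the orthogonal projector onto $\mathcal S_l$, and set $e_{kl}=\|\Pi_kE_l\|_F^2$.

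*Step 1: $\prod_ke_{kl}$ is null for each $l$.* Choose a row $v_k$ of each $\Pi_kE_l$, and put $P(z)=\prod_k\langle v_k,z\rangle$. If $\pi(j)=l$, then $P(x_j)\equiv\sum_ks_{jk}P(x_j)\equiv0$.

Almost surely, a form of degree $K$ on $\mathcal S_l$ is determined linearly by its values at the points of that cluster. Since $P(z)=P(E_lz)$, every coefficient of $P$ is $\equiv0$.

Use the norm $\|\sum p_\beta z^\beta\|^2=\sum\beta!\,p_\beta^2$. Multiplication by $\langle v,z\rangle$ is adjoint to the directional derivative $\partial_v$, so

$$
\|\langle v,z\rangle R\|^2=\|v\|^2\|R\|^2+\|\partial_vR\|^2 .
$$

Iterating gives $\prod_k\|v_k\|^2\preceq\|P\|^2\equiv0$, a case of the inequality of Beauzamy et al. (1990). Now sum over all choices of rows.

*Step 2: separation.* If $E$ is an orthogonal projector of rank $d+1$, then

$$
\|\Pi_kE\|_F^2\equiv1+\|(I-\Pi_k)(I-E)\|_F^2 .
$$

Every positive semidefinite matrix of rank above $d$ dominates a positive multiple of such an $E$. Apply this to $E_l+E_{l'}$ and to $E_l+x_jx_j^\top$. For some $\gamma>0$,

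$$
\gamma\preceq e_{kl}+e_{kl'}\quad(l\ne l'),\qquad \gamma\preceq e_{kl}+\|\Pi_kx_j\|^2\quad(\pi(j)\ne l). \tag{3}
$$

*Step 3: pigeonhole.* Expand $H=\prod_k\prod_{l<l'}(e_{kl}+e_{kl'})$, and let $T$ be one term. For each $k$, at most one $e_{kl}$ is missing from the factors of $T$.

By Step 1, $T$ is null unless the missing factors are $e_{k\rho(k)}$ for a permutation $\rho$. In that case each $Te_{k\rho(k)}$ is null. The second inequality of (3) then makes $Ts_{jk}^2$ null whenever $\pi(j)\ne\rho(k)$.

Let $f=(s_{ik}s_{jk'})^2$, where exactly one of the statements $k=k'$ and $\pi(i)=\pi(j)$ holds. No permutation has both $\rho(k)=\pi(i)$ and $\rho(k')=\pi(j)$. So $fT$ is null for every term $T$, and $fH$ is null.

By (3), $H$ dominates a positive constant, so $f$ is null. Thus $L(s_{ik}s_{jk'})=0$ in all these cases, which forces the true affinities. ∎

## B. Proof of Theorem 2

Set

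$$
\tau=4Kct,\qquad h=\lceil\tau\log_2D\rceil,\qquad q=h+\tau,\qquad n=\lfloor d/(2Kq)\rfloor .
$$

Then $q\le3\tau\log_2D$, and (2) implies $N\le(n/\tau)^K$.

### B.1. The center

A *node* is a pair $(k,a)\in[K]\times[n]$. Give each point $j$ the $K$ nodes $(k,a_k(j))$, with the $a_k(j)$ independent and uniform. A set $F$ of nodes *covers* $j$ if it contains all $K$ of them.

A set of $\tau$ nodes covers a given point with probability at most $(\tau/(Kn))^K$. It therefore covers $h$ or more points with probability at most $4^{-h}\le D^{-2\tau}$. There are at most $D^\tau$ such sets. We can thus fix a choice in which any $\tau$ nodes cover at most $h$ points.

Choose $y_1,\dots,y_N\in\mathbb R^{2q}$ such that any $2q$ or fewer are independent. Choose a linear map

$$
\Lambda=(\Lambda_1,\dots,\Lambda_K):\mathbb R^D\to(\mathbb R^n\otimes\mathbb R^{2q})^K
$$

that is surjective on every $\mathcal S_l$. A generic map works, since $2Kqn\le d$. Pick $b_j\in\mathcal S_{\pi(j)}$ with $\Lambda_kb_j=e_{a_k(j)}\otimes y_j$ for all $k$, where $e_a$ is a standard basis vector.

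We first study the homogeneous system

$$
s_{jk}W_k^\top\Lambda_kx_j=0 . \tag{4}
$$

Here $s$ encodes a labeling, and $W_k\in\mathbb R^{2qn\times c}$ stacks one block $W_{(k,a)}\in\mathbb R^{2q\times c}$ for each node $(k,a)$. At $X=B$, equation (4) says that $W_{(k,a_k(j))}^\top y_j=0$ when $j$ has label $k$.

Let $\mathcal R_m$ be the span of the products $g(s)f(W)$, where $g$ depends on the labels of at most $m$ points and $\deg f\le m$. For $J\subset[N]$, let $Z_J(X)$ be the set of pairs $(s,W)$ that satisfy (4) for all $j\in J$. Define

$$
\mathcal I_{m,J}(X)=\{f\in\mathcal R_m: f=0\text{ on }Z_J(X)\},\qquad \mathcal V_m(X)=\sum_{|J|\le q}\mathcal I_{m,J}(X).
$$

For a partial labeling $\sigma$, write $s_\sigma=\prod_js_{j\sigma(j)}$.

**Lemma 2.** *For $m\le\tau$, the space $\mathcal V_m(B)$ consists of all $f\in\mathcal R_m$ that vanish on $Z_{[N]}(B)$.*

*Proof.* One inclusion is clear. For the other, let $f$ vanish on $Z_{[N]}(B)$. This set is invariant under scaling each block of $W$ separately, so we may assume that $f$ is homogeneous in every block. Then $f$ involves a set $F$ of at most $\tau$ nodes, which covers a set $C$ of at most $h$ points.

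For each $j\notin C$, fix a *default* label $k$ with $(k,a_k(j))\notin F$, depending only on $j$ and $F$. There is a unique expansion

$$
f=\sum_\sigma s_\sigma f_\sigma . \tag{5}
$$

Here $\sigma$ ranges over assignments of non-default labels to points outside $C$, and $f_\sigma$ depends only on the blocks in $F$ and the labels in $C$. Each nonzero term lies in $\mathcal R_m$ and has $|\sigma|\le m$.

We show by induction on $|\sigma|$ that $s_\sigma f_\sigma$ vanishes on $Z_{C\cup\operatorname{dom}\sigma}(B)$. Take an element of this set with $s_\sigma=1$. Set all blocks outside $F$ to zero, and give default labels to all points outside $C\cup\operatorname{dom}\sigma$. This leaves $s_\sigma f_\sigma$ unchanged and produces an element of $Z_{[N]}(B)$.

At this element $f=0$. The terms of (5) indexed by $\sigma'\not\subset\sigma$ vanish because $s_{\sigma'}=0$. Those indexed by $\sigma'\subsetneq\sigma$ vanish by induction. Hence $s_\sigma f_\sigma=0$. Since $|C\cup\operatorname{dom}\sigma|\le q$, we conclude that $f\in\mathcal V_m(B)$. ∎

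### B.2. Perturbing the center

**Lemma 3.** *For $m\le\tau$ and $X$ near $B$, the space $\mathcal V_m(X)$ has the same dimension as $\mathcal V_m(B)$, and it converges to $\mathcal V_m(B)$ as $X\to B$.*

*Proof.* If $|U|\le2q$, the vectors $\Lambda_kb_j$, $j\in U$, are independent for each $k$. So there are matrices $g_{U,k}(X)$, continuous in $X$ and equal to $I$ at $B$, that send them to the vectors $\Lambda_kx_j$.

Let $\Gamma_U(X)$ be the substitution $W_k\mapsto g_{U,k}(X)^\top W_k$. Near $B$ it is an automorphism of $\mathcal R_m$. It maps $\mathcal I_{m,J}(B)$ onto $\mathcal I_{m,J}(X)$ simultaneously for all $J\subset U$.

Consider the summation map

$$
\Sigma_X:\bigoplus_{|J|\le q}\mathcal I_{m,J}(X)\to\mathcal R_m ,
$$

whose image is $\mathcal V_m(X)$. Its domain has constant dimension and varies continuously. Rank is lower semicontinuous, so it suffices to show that the dimension of the kernel does not drop.

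Splitting into block-homogeneous parts and then applying (5) defines a linear right inverse $\Psi$ of $\Sigma_B$ on $\mathcal V_m(B)$. So $\ker\Sigma_B$ is spanned by the relations $f-\Psi\Sigma_Bf$, where $f$ runs through a spanning set of each summand $\mathcal I_{m,J}(B)$.

We may take each such $f$ to be block-homogeneous and to involve labels only in $J\cup J'$, for some $|J'|\le\tau$. Indeed, labels outside $J$ are unconstrained on $Z_J(B)$, so we can expand in a product basis for those labels and treat the terms separately.

All index sets occurring in $f-\Psi\Sigma_Bf$ then lie in $U=J\cup J'\cup C$, where $|U|\le q+\tau+h=2q$. Applying $\Gamma_U(X)$ to every component of this relation gives an element of $\ker\Sigma_X$. A basis of $\ker\Sigma_B$ chosen among these relations therefore deforms continuously into independent elements of $\ker\Sigma_X$. ∎

By Lemma 2 and finite dimensionality, there is a finitely supported probability measure $\mu$ on $Z_{[N]}(B)$ such that, for $f\in\mathcal R_{\tau/2}$,

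$$
\int f^2\,d\mu=0\iff f\in\mathcal V_{\tau/2}(B).
$$

By Lemma 3, there are functionals $M_X$ on $\mathcal R_\tau$ that vanish on $\mathcal V_\tau(X)$ and converge to $\int\cdot\,d\mu$ as $X\to B$.

Fix a complement $\mathcal C$ of $\mathcal V_{\tau/2}(B)$ in $\mathcal R_{\tau/2}$. For $X$ near $B$, it is also a complement of $\mathcal V_{\tau/2}(X)$, and $f\mapsto M_X(f^2)$ is positive definite on it. Since $\mathcal V_{\tau/2}(X)\,\mathcal R_{\tau/2}\subset\mathcal V_\tau(X)$, we obtain

$$
M_X(f^2)\ge0\qquad\text{for all }f\in\mathcal R_{\tau/2}. \tag{6}
$$

Next let $|\sigma|\le t$. Choose one node for each $k$, and let $C$ be the set of points these nodes cover. On each chosen node, take a block of rank $c$ whose columns are orthogonal to all $y_j$ with $j\in C\cup\operatorname{dom}\sigma$. This is possible because $2q-(h+t)\ge c$. Set the other blocks to zero. Extend $\sigma$ arbitrarily on $C$ and by default labels elsewhere.

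The result is an element of $Z_{[N]}(B)$ at which $s_\sigma\prod_k\det(W_k^\top W_k)^t\ne0$. There are finitely many $\sigma$. Hence there is a neighborhood $\mathcal U$ of $B$ on which (6) holds and

$$
M_X\Big(s_\sigma\prod_k\det(W_k^\top W_k)^{2t}\Big)>0\qquad\text{for all }|\sigma|\le t. \tag{7}
$$

### B.3. Passing to projectors

Fix $X\in\mathcal U$, an invertible $Q$, and $\sigma$. Column scalings do not affect (1), so we ignore $\Phi$. Put

$$
U_k=Q^{-\top}\Lambda_k^\top W_k,\qquad \Pi_k=U_k(U_k^\top U_k)^{-1}U_k^\top,\qquad \omega=s_\sigma\prod_k\det(U_k^\top U_k)^t .
$$

If $\deg f\le t$, then $\omega f(\Pi,s)\in\mathcal R_{\tau/2}$. If $\deg f\le2t$, then $\omega^2f(\Pi,s)\in\mathcal R_\tau$.

By the Cauchy–Binet formula, $\det(U_k^\top U_k)$ is a positive definite quadratic form in the maximal minors of $W_k$. It is therefore a positive multiple of $\det(W_k^\top W_k)$ plus a sum of squares. So (6) and (7) give $M_X(\omega^2)>0$, and we may define

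$$
L(f)=M_X\big(\omega^2f(\Pi,s)\big)\big/M_X(\omega^2).
$$

This functional is normalized, is nonnegative on squares, and has $L(s_\sigma)=1$. The projector and label equations hold identically.

Finally, take a multiple, of degree at most $2t$, of an entry of $s_{jk}\Pi_kQx_j$. After multiplication by $\omega^2$, it is a polynomial combination of the entries of $s_{jk}W_k^\top\Lambda_kx_j$. It lies in $\mathcal I_{\tau,\{j\}}(X)$, so $M_X$ annihilates it. Thus $L$ is a level-$t$ solution for $QX$. ∎

## C. Proof of Theorem 3

Implicit constants depend only on $K$ and $\varepsilon$. Put $n=D-2$. Choose $r$, one less than a power of two, with

$$
n^{\varepsilon/(12K)}\le r\le3n^{\varepsilon/(12K)},
$$

and set $\Delta=r^{1/4}$ and $\tau=\lfloor r^{1/10}\rfloor$.

We work with functions of $\xi\in\{\pm1\}^n$. Write $\mathbb E$ for the uniform average and $\xi_S=\prod_{a\in S}\xi_a$. Let $\mathcal P_m$ be the functions of degree at most $m$, with $\mathcal P_m=0$ for $m<0$. Let $|f|_1$ be the sum of the absolute values of the coefficients of $f$. This norm is submultiplicative.

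### C.1. One equation

Let $u=\xi_1+\dots+\xi_r$. The Krawtchouk polynomial $\mathcal K$ is defined by $\mathcal K(u)=\sum_{S\subset[r],\,|S|=K}\xi_S$. It is the $K$-th orthogonal polynomial for the law of $u$.

Its roots $\zeta_k$, with positive weights $\omega_k$, form a quadrature rule for this law that is exact up to degree $2K-1$. As $r\to\infty$, the numbers $\zeta_k/\sqrt r$ and $\omega_k$ converge to the Gauss–Hermite nodes and weights. Define a signed density $p$, a function of $u$, by

$$
\mathbb E[p\,G(u)]=\sum_k\omega_kG(\zeta_k)\qquad\text{for all polynomials $G$ of degree at most }r. \tag{8}
$$

A multilinear polynomial $\phi$ in the variables of a set $P$ is *harmonic* if $\sum_{a\in P}\partial_a\phi=0$. Put $y=\sum_{a\in P}\xi_a$. We use two standard facts (see Filmus & Mossel, 2019; the first is credited to Blekherman).

- **(H1)** A function of degree at most $m\le|P|/2$ is uniquely $\sum_{l\le m}y^l\phi_l$, with $\phi_l$ harmonic of degree at most $m-l$.
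- **(H2)** If $\phi,\phi'$ are homogeneous and harmonic, and $\deg\phi=m$, then $\mathbb E[\phi\phi'G(y)]=\mathbb E[\phi\phi']\,\mathbb E[G(y')]$ for every function $G$, where $y'$ is a sum of $|P|-2m$ independent signs.

For (H2), the harmonic spaces of different degrees are inequivalent irreducible representations of the symmetric group. Apply Schur's lemma and evaluate at $\prod_{a\le m}(\xi_{2a-1}-\xi_{2a})$.

**Lemma 4.** *(a) Every monomial of $p-1$ has degree at least $2K$. On the cube, $|p|\le r^2$ and $|\mathcal K(u)|\ge1$.*

*(b) Fix $O(\Delta)$ of the $r$ variables, and let $P$ be the rest. If $f$ has degree at most $\Delta$ in $\xi_P$, then*

$$
\mathbb E_P[p\,\mathcal K(u)f]=0\qquad\text{and}\qquad\mathbb E_P[pf^2]\ge0 .
$$

*If moreover $f$ is* reduced*, meaning that $f=\sum_{l<K}u^l\phi_l$ with $\phi_l$ harmonic, then $\mathbb E_P[f^2]\le2\,\mathbb E_P[pf^2]$.*

*Proof.* Conditioning a function of degree $m$ on $u$ gives a polynomial of degree at most $m$ in $u$. Together with (8), this proves the first claim of (a). Applied to $f$ times the indicator of the fixed values, it also proves the first claim of (b).

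The integer $\mathcal K(u)$ is a sum of $\binom rK$ signs, and $\binom rK$ is odd by the choice of $r$. Hence $|\mathcal K(u)|\ge1$.

Let $z_k=(r+\zeta_k)/2$ and $m_k=\lfloor z_k\rfloor=r/2+O(\sqrt r)$. Lagrange interpolation in (8) gives, at $u=2m-r$,

$$
|p|\le\max_k\frac{2^r}{r!}\prod_{\substack{0\le l\le r\\ l\ne m}}|z_k-l|\le\max_k\frac{2^r(m_k+1)!\,(r-m_k)!}{r!}=O(r^{3/2}).
$$

This completes (a).

Fixing $a_+$ variables to $1$ and $a_-$ variables to $-1$ multiplies the law of $u$ by the polynomial

$$
R(u)=2^{a_++a_-}\,\frac{\big(\frac{r+u}2\big)_{a_+}\big(\frac{r-u}2\big)_{a_-}}{(r)_{a_++a_-}},
$$

where $(x)_a$ is the falling factorial. If $a_\pm=O(\Delta)$, then $R(\zeta_k)=1+O(\Delta/\sqrt r)$. So, for $\deg G=O(\Delta)$,

$$
\mathbb E[p\,R\,G(u)]=\sum_k(1+o(1))\,\omega_kG(\zeta_k). \tag{9}
$$

By (H1), write $f=\sum_\phi F_\phi(u)\phi$ over an orthonormal basis of homogeneous harmonic polynomials. By (H2),

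$$
\mathbb E_P[pf^2]=\sum_\phi\mathbb E[pR_\phi F_\phi^2],\qquad \mathbb E_P[f^2]=\sum_\phi\mathbb E[R_\phi F_\phi^2],
$$

where each $R_\phi$ has the form above. Positivity follows from (9).

If $f$ is reduced, then $\deg F_\phi<K$. With or without the weight $R_\phi$, the moments of $u/\sqrt r$ tend uniformly to the Gaussian moments. Hence

$$
\mathbb E[R_\phi F_\phi^2]=(1+o(1))\,\mathbb E[F_\phi^2]=(1+o(1))\sum_k\omega_kF_\phi(\zeta_k)^2 .
$$

Comparison with (9) finishes the proof. ∎

### C.2. Many equations

There are $r$-subsets $T_1,\dots,T_N$ of $[n]$ whose unions $T_J=\bigcup_{i\in J}T_i$ satisfy

$$
|T_J|\ge(r-K+\varepsilon/2)|J|\qquad\text{whenever }|J|\le r. \tag{10}
$$

To see this, choose the sets at random. For a fixed $J$, there are at most $r^2$ draws, and each repeats an earlier element with conditional probability at most $2r^2/n$. The total failure probability is at most $\sum_{m\ge1}\big(N(2r^4/n)^{K-\varepsilon/2}\big)^m=o(1)$.

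Put $u_i=\sum_{a\in T_i}\xi_a$, $q_i=\mathcal K(u_i)$ and $p_i=p(u_i)$.

A *structure* is a pair $A=(V_A,J_A)$ with $T_{J_A}\subset V_A\subset[n]$ and $|J_A|\le r$. Unions, intersections and inclusions are taken in both coordinates. Define

$$
\delta(A)=|V_A|-(r-K)|J_A| .
$$

This function is modular, and $\delta(A)\ge\varepsilon|J_A|/2$ by (10). If $\delta(A)\le\Delta$, then $|J_A|=O(\Delta)$, so the union of two such structures is a structure.

In such an $A$, at most $K|J_A|=O(\Delta)$ variables belong to two or more of the sets $T_i$ with $i\in J_A$. The remaining variables of $T_i$ are called *private* to $i$ in $A$.

Call $A$ *closed* if $\delta(A)\le\Delta$ and every strictly larger structure has strictly larger $\delta$. Any $A_0$ with $\delta(A_0)\le\Delta$ lies in a closed structure with no larger $\delta$: take a maximal minimizer of $\delta$ among the structures containing $A_0$. Note that $\delta(T_J\cup S,J)\le K|J|+|S|$.

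The intersection of two closed structures is closed. Indeed, if $A$ is closed and $\delta(C)\le\Delta$, modularity gives $\delta(C\cap A)\le\delta(C)$, with strict inequality unless $C\subset A$. So for closed $A$ and $B$, a maximal minimizer above $A\cap B$ lies in both, and hence equals $A\cap B$.

For $\theta\in[0,1]^N$, let

$$
p_i^\theta=\theta_ip_i+1-\theta_i,\qquad p_A=\prod_{i\in J_A}p_i^\theta .
$$

Thus $\theta_i=1$ imposes equation $i$, and $\theta_i=0$ removes it. For closed $A\subset C$, define

$$
\mathbb E^C_Af=\mathbb E\Big[f\prod_{i\in J_C\setminus J_A}p_i^\theta\ \Big|\ \xi_a,\ a\in V_A\Big].
$$

**Lemma 5.** *Let $A$, $B$ and $C$ be closed, with $A\cup B\subset C$.*

*(a) Averaging $p_C$ over the variables outside $V_A\cup V_B$ gives $p_{A\cup B}$.*

*(b) If $S\subset V_A$, then $\mathbb E^C_A\xi_S=\xi_S$. For any other $S\subset V_C$, the function $\mathbb E^C_A\xi_S$ has degree less than $|S|$.*

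*Proof.* Expand the product of the additional densities. Each term other than $1$ is a multiple of $\prod_{i\in J}\xi_{U_i}$, where $J\neq\emptyset$, $U_i\subset T_i$ and $|U_i|\ge2K$. Let $U=\bigcup_i U_i$ and $e=\sum_i|U_i|$.

Adding $(T_J,J)$ to $A$ increases $\delta$ by at most $|U\setminus V_A|-e+K|J|$. Since $A$ is closed and $e\ge2K|J|$,

$$
|U\setminus V_A|>e/2. \tag{11}
$$

For (a), the same inequality holds for $B$. If the term survives the averaging, each variable of $U$ outside $V_A\cup V_B$ occurs in at least two sets $U_i$. Then $|U\setminus V_A|+|U\setminus V_B|\le e$, a contradiction.

For (b), write $e=e_{\rm in}+e_{\rm out}$, counting occurrences inside and outside $V_A$. If the term times $\xi_S$ survives, each variable of $U\setminus V_A$ lies in $S$ or occurs at least twice. So (11) gives $e<e_{\rm out}+|S\setminus V_A|$. The surviving monomial therefore has degree at most $|S\cap V_A|+e_{\rm in}<|S|$, and no such term survives if $S\subset V_A$. The term $1$ contributes $\xi_S$ if $S\subset V_A$, and zero otherwise. ∎

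For a function $f$ of the variables of a closed structure $A$, set

$$
L_\theta(f)=\mathbb E[p_Af].
$$

By Lemma 5(a) and closure under intersection, the value on a monomial does not depend on $A$. So $L_\theta$ extends linearly to sums of such functions. It is affine in each $\theta_i$, and $L_\theta(1)=1$.

Suppose that $\theta_i=1$, that $\psi$ is any function of the variables in $T_J$ with $i\notin J$, and that $\deg f+K|J|+K\le\Delta$. Then

$$
L_\theta(q_if\psi)=0. \tag{12}
$$

To prove this, place each monomial of $f$, together with $J\cup\{i\}$, in a closed structure. Average first over the private variables of $i$, and use Lemma 4(b).

**Lemma 6.** *(a) Suppose that $\theta$ vanishes on $J$, that $\psi\ge0$ depends only on the variables in $T_J\cup S$, and that $K|J|+|S|+m\le\Delta/2$. Then $L_\theta(\psi f^2)\ge0$ for all $f\in\mathcal P_m$.*

*(b) Suppose that $\theta_j<1$ for all $j\ne i$. Let $M_0$ and $M_1$ denote $L_\theta$ with $\theta_i=0$ and $\theta_i=1$. For each $f\in\mathcal P_m$ with $m\le2\tau$, there is $g\in\mathcal P_{m-K}$ such that*

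$$
M_0\big((f-q_ig)^2\big)\le2M_1(f^2).
$$

*Proof.* (a) Let $\mathcal A$ be the family of closed structures that contain $(T_J\cup S,J)$ and have $\delta\le\Delta/2$. It is closed under intersection. Let $\mathcal P_m(A)$ be the elements of $\mathcal P_m$ that use only variables in $V_A$. These spaces, for $A\in\mathcal A$, span $\mathcal P_m$.

The form $\mathbb E[\psi p_Afg]$ is positive semidefinite on $\mathcal P_m(A)$. Indeed, fix all variables except those outside $S$ that are private to some $i\in J_A\setminus J$. What remains is a nonnegative multiple of a tensor product of forms, each positive semidefinite by Lemma 4(b).

By induction over $\mathcal A$, we can write $f=\sum_Af_A$, where $f_A\in\mathcal P_m(A)$ is orthogonal to $\mathcal P_m(B)$ for every $B\subsetneq A$ in $\mathcal A$.

For $A,B\in\mathcal A$ we have $\delta(A\cup B)\le\Delta$, so $A\cup B$ lies in a closed structure. Lemma 5(a) gives

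$$
L_\theta(\psi f_Af_B)=\mathbb E[\psi\,p_{A\cup B}f_Af_B]=\mathbb E\big[\psi\,p_Af_A\,\mathbb E^B_{A\cap B}f_B\big]. \tag{13}
$$

If $A\not\subset B$, this is zero, because $\mathbb E^B_{A\cap B}f_B\in\mathcal P_m(A\cap B)$ by Lemma 5(b). So the $f_A$ are pairwise orthogonal, which proves (a).

(b) Apply this decomposition to $M_0$, with $J=\{i\}$, $S=\emptyset$ and $\psi=1$. The local forms are now positive definite. This is because each is a convex combination of positive semidefinite forms in which the uniform average has positive weight. Orthogonality to $\mathcal P_m(B)$ therefore means that $\mathbb E^A_Bf_A=0$, for all $B\subsetneq A$ in $\mathcal A$.

Let $P$ be the private variables of $i$ in $A$. By (H1), there is a unique expansion

$$
f_A=\sum_{l,\phi}u_i^l\,\phi\,g_{l,\phi},\qquad l+\deg\phi+\deg g_{l,\phi}\le m .
$$

Here $\phi$ runs through a homogeneous harmonic basis on $P$, and $g_{l,\phi}$ does not involve $P$. Replace each $u_i^l$ by its remainder modulo $\mathcal K(u_i)$, and call the result $f'_A$. Then $f_A-f_A'\in q_i\mathcal P_{m-K}$.

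The operator $\mathbb E^A_B$ acts only on the $g_{l,\phi}$, and it introduces no variable of $P$. By uniqueness it annihilates each of them, so $\mathbb E^A_Bf'_A=0$. This operator does not depend on $\theta_i$. Hence (13) shows that the $f'_A$ are pairwise orthogonal for both $M_0$ and $M_1$.

The last claim of Lemma 4, tensored with the forms of the other equations, gives $M_0(f_A'^2)\le2M_1(f_A'^2)$. With $f'=\sum_Af'_A$, we conclude that

$$
M_0(f'^2)\le2M_1(f'^2)=2M_1(f^2),
$$

where the equality uses (12). ∎

### C.3. A norm adapted to the equations

All degrees and index sets used below have size $O(\tau^2)=o(\Delta)$, so the size conditions in (12) and Lemma 6 hold.

Let $L_J$ denote $L_\theta$ with $\theta=0$ on $J$ and $\theta=1$ elsewhere. Put $L^\circ=L_\emptyset$ and $\|f\|_J^2=L_J(f^2)$. Set $\eta=1/(8N)$, take every $\theta_i$ equal to $1-\eta$, and define on $\mathcal P_{2\tau}$

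$$
\|f\|^2=L_\theta(f^2)=\sum_{J\subset[N]}\eta^{|J|}(1-\eta)^{N-|J|}\|f\|_J^2 .
$$

Every term is nonnegative, by Lemma 6(a) with $\psi=1$ and empty index sets. Since $(1-\eta)^N\ge1/2$ and $\xi_S^2=1$,

$$
\sum_{|J|\le m}\|f\|_J^2\le2\eta^{-m}\|f\|^2,\qquad \|gf\|\le|g|_1\|f\| . \tag{14}
$$

The second inequality applies when $\deg f+\deg g\le2\tau$.

We also have

$$
|f|_1\le n^{O(\tau^2)}\|f\|, \tag{15}
$$

so $\|\cdot\|$ is a Euclidean norm. To prove (15), let $|S|\le2\tau$, and place $S$ in a closed $A$ with $\delta(A)\le2\tau$. Then $J=J_A$ has size $O(\tau)$, and $p_A=1$ under $L_J$.

By Lemma 5(b), $L_J(\xi_S\xi_{S'})=0$ whenever $S'\ne S$ and $|S'|\le|S|$. In all cases this number has absolute value at most $1$, by Cauchy–Schwarz. So the coefficients of $f$ satisfy

$$
|\hat f(S)|\le\|f\|_J+\sum_{|S'|>|S|}|\hat f(S')| .
$$

Downward induction on $|S|$, together with (14), gives (15).

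For $m\le2\tau$, let

$$
\Sigma:\bigoplus_i q_i\mathcal P_{m-K}\to\mathcal P_m
$$

be the summation map on the orthogonal direct sum, and let $\mathcal I_m$ be its image.

**Lemma 7.** *For $f\in\mathcal P_m$ and $g\in\mathcal P_{m-K}$,*

$$
\|f\|^2\le2L^\circ(f^2)+2\|\Sigma^*f\|^2,\qquad \|g\|\le r\eta^{-1/2}\|q_ig\| . \tag{16}
$$

*Proof.* Let $M^i_0$ and $M^i_1$ be the functionals of Lemma 6(b), with all other parameters equal to $1-\eta$. Then $\|f\|^2=\eta M^i_0(f^2)+(1-\eta)M^i_1(f^2)$, and $M^i_1$ annihilates multiples of $q_i$. Lemmas 4(a) and 6(a) give

$$
\|g\|^2=M_0^i(p_i^\theta g^2)\le r^2M^i_0(q_i^2g^2)=r^2\eta^{-1}\|q_ig\|^2 .
$$

Let $f_i$ be the orthogonal projection of $f$ onto $q_i\mathcal P_{m-K}$, so that $\Sigma^*f=(f_i)_i$. It is also the orthogonal projection with respect to $M^i_0$. By Pythagoras and Lemma 6(b),

$$
\eta M^i_0(f^2)\le\|f_i\|^2+2\eta M^i_1(f^2)\le\|f_i\|^2+4\eta\|f\|^2 .
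$$

The quantity $\eta M_0^i(f^2)$ collects the terms with $i\in J$ in the definition of $\|f\|^2$. Therefore

$$
\|f\|^2\le L^\circ(f^2)+\sum_i\eta M^i_0(f^2)\le L^\circ(f^2)+\|\Sigma^*f\|^2+\tfrac12\|f\|^2 . \qquad ∎
$$

Together with (12), this has two consequences. First, $\mathcal I_m=\{f\in\mathcal P_m:L^\circ(f^2)=0\}$. Second, every nonzero singular value of $\Sigma$ is at least $1/\sqrt2$.

### C.4. Perturbing the equations

Let $\rho=n^{-K+\varepsilon/2}$ and $\kappa=2\rho r^2/\eta$. For large $n$ we have $\kappa\le n^{-\varepsilon/3}$.

**Lemma 8.** *Let $q'_i=q_i-G_i$, where $G_i\in\mathcal P_K$ and $|G_i|_1\le\rho$. There is a functional $\tilde L$ on $\mathcal P_{2\tau}$ that annihilates every $q_i'\mathcal P_{2\tau-K}$ and satisfies, for all $f,g\in\mathcal P_\tau$,*

$$
\tilde L(f^2)\ge0,\qquad|\tilde L(fg)-L^\circ(fg)|\le4\kappa\|f\|\|g\| .
$$

*Proof.* Define $\Sigma'$ on the domain of $\Sigma$ by $(q_ig_i)_i\mapsto\sum_iq'_ig_i$, and let $\mathcal I'_m$ be its image. By (14) and (16),

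$$
\|\Sigma-\Sigma'\|\le\rho r\sqrt{N/\eta}\le\kappa .
$$

We use multi-index notation $q^\beta$ and $G^\beta$. Division by $q^\beta$ is legitimate because $|q_i|\ge1$ on the cube.

*Step 1: the rank does not increase.* The first consequence of Lemma 7 gives $\mathcal I_{m+1}\cap\mathcal P_m=\mathcal I_m$. So there are nested spaces $\mathcal B_m$ with $\mathcal P_m=\mathcal B_m\oplus\mathcal I_m$. By induction on $m$,

$$
\mathcal P_m=\sum_\beta q^\beta\mathcal B_{m-K|\beta|}. \tag{17}
$$

This sum is direct. Suppose that $\sum_\beta q^\beta f_\beta=0$ is a nontrivial relation, and take $\gamma$ with $f_\gamma\ne0$ and $|\gamma|$ minimal. Multiply by $f_\gamma/q^\gamma$ and apply $L^\circ$. Every other nonzero term has $\beta_i>\gamma_i$ for some $i$, so it vanishes by (12). This leaves $L^\circ(f_\gamma^2)=0$, a contradiction. Thus $\mathcal I_m$ is the direct sum of the terms of (17) with $\beta\ne0$.

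For all sufficiently small $G_i$, the spanning statement (17) remains true with $q'$ in place of $q$. Then $\mathcal I'_m$ is spanned by the terms with $\beta\ne0$, so $\operatorname{rank}\Sigma'\le\operatorname{rank}\Sigma$. The minors of $\Sigma'$ are polynomials in the coefficients of the $G_i$. The rank inequality therefore holds for all $G_i$.

By Weyl's inequality, every nonzero singular value of $\Sigma'$ is at least $1/\sqrt2-\kappa\ge1/2$.

*Step 2: a residue expansion.* Define

$$
R_m(f)=\sum_{|\beta|=m}L^\circ\big(fG^\beta/q^\beta\big).
$$

If $\beta$ has support $J$, then $L^\circ(fg\,\xi_S/q^\beta)=L_J(\psi fg)$, where

$$
\psi=\frac{\xi_S}{q^\beta}\prod_{i\in J}p_i,\qquad|\psi|\le r^{2m}.
$$

Apply Lemma 6(a) to $r^{2m}\pm\psi$. For $f,g\in\mathcal P_{2\tau}$, this gives $|L_J(\psi fg)|\le r^{2m}\|f\|_J\|g\|_J$.

We have $|G^\beta|_1\le\rho^m$, and at most $2^m$ indices $\beta$ of weight $m$ share a support. So (14) yields, for $m=O(\tau^2)$,

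$$
|R_m(fg)|\le2\kappa^m\|f\|\|g\| . \tag{18}
$$

Let $T=\lceil C\tau^2\rceil$ for a large constant $C$, and put $L'=\sum_{m=0}^TR_m$. By (12), we have $R_0(q_ig)=0$, and $R_m(q_ig)=R_{m-1}(G_ig)$ for $m\ge1$. The sum therefore telescopes:

$$
L'(q'_ig)=-R_T(G_ig).
$$

By Step 1, each $F\in\mathcal I'_{2\tau}$ equals $\Sigma'z$ for some $z$ with $\|z\|\le2\|F\|$. Hence

$$
|L'(F)|=\big|R_T\big((\Sigma-\Sigma')z\big)\big|\le4\kappa^{T+1}\|F\| .
$$

*Step 3: exact correction.* Let $\tilde L$ vanish on $\mathcal I'_{2\tau}$ and agree with $L'$ on its orthogonal complement. For $f,g\in\mathcal P_\tau$, the bounds (14), (15) and (18) give

$$
|\tilde L(fg)-L^\circ(fg)|\le\big(3\kappa+4\kappa^{T+1}n^{O(\tau^2)}\big)\|f\|\|g\| .
$$

The exponent $O(\tau^2)$ comes from (15) and does not depend on $C$. So the right side is at most $4\kappa\|f\|\|g\|$ once $C$ is large enough.

For positivity, write $f=f_0+f_1$ in $\mathcal P_\tau$, with $f_1\in\mathcal I'_\tau$ and $f_0\perp\mathcal I'_\tau$. Then $\tilde L(f^2)=\tilde L(f_0^2)$. Since $\Sigma'^*f_0=0$, we have $\|\Sigma^*f_0\|\le\kappa\|f_0\|$, and (16) gives $L^\circ(f_0^2)\ge\|f_0\|^2/3$. Therefore

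$$
\tilde L(f^2)\ge(1/3-4\kappa)\|f_0\|^2\ge0 . \qquad ∎
$$

### C.5. Completing the proof

Choose orthonormal coordinates in which the unit normal of every $\mathcal S_k$ has last coordinate of magnitude $\Omega(D^{-1/2})$. A random rotation achieves this with positive probability.

Each $\mathcal S_{\pi(j)}$ then contains a unique point of the form $(\mathbf 1_{T_j},1,y_j)\in\mathbb R^n\times\mathbb R\times\mathbb R$. Its norm is $O(\sqrt{rD})\le D$. Let $b_j$ be its normalization.

Suppose that $\|x_j-b_j\|_2\le D^{-K-2}$. After rescaling, which does not affect (1), $x_j$ lies within $D^{-K-1}$ of $(\mathbf 1_{T_j},1,y_j)$. Define

$$
v_j=\frac{1}{x_{j,n+1}}\sum_{a\le n}x_{ja}\xi_a,\qquad q_j'=\mathcal K(v_j).
$$

Then $|v_j-u_j|_1\le2(\sqrt n+r)D^{-K-1}\le n^{-K}$. Since $\mathcal K(z)=\prod_k(z-\zeta_k)/K!$, it follows that $|q'_j-q_j|_1=O(r^Kn^{-K})\le\rho$. Lemma 8 supplies $\tilde L$, with $\tilde L(1)=1+O(\kappa)$.

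Let $\ell_1,\dots,\ell_K$ be the Lagrange polynomials for the nodes $\zeta_k$. Substitute

$$
w_k=(\xi,-\zeta_k,0),\qquad \Pi_k=\frac{w_kw_k^\top}{n+\zeta_k^2},\qquad s_{jk}=\ell_k(v_j).
$$

The projector equations and $\sum_ks_{jk}=1$ hold identically on the cube. We have $\langle w_k,x_j\rangle=x_{j,n+1}(v_j-\zeta_k)$, and $\mathcal K$ divides both $\ell_k\ell_l-\delta_{kl}\ell_k$ and $(z-\zeta_k)\ell_k$. So the remaining equations of (1) become multiples of $q'_j$.

Each variable has been replaced by a polynomial of degree at most $K$. Hence $\tilde L/\tilde L(1)$ induces a solution $L$ of level $\lfloor\tau/K\rfloor$, which exceeds $D^{\varepsilon/(150K)}$ for large $D$.

It remains to compute the affinities. We have $|\ell_k(u_j)|_1=O(r^{(K-1)/2})$ and $|\ell_k(v_j)-\ell_k(u_j)|_1=O(r^Kn^{-K})$. Since $\kappa r^K=o(1)$, Lemma 8 gives

$$
L(s_{ik}s_{jk})=L^\circ\big(\ell_k(u_i)\ell_k(u_j)\big)+o(1).
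$$

For $i\ne j$, take a closed structure that contains both and has $\delta\le2K$. It has $O(1)$ equations. Once its shared variables are fixed, the average factors over these equations. By (9), equations $i$ and $j$ each contribute $\omega_k+o(1)$, and every other equation contributes $1+o(1)$.

Thus $a_{ij}(L)=\sum_k\omega_k^2+o(1)$, uniformly over $i\ne j$. This proves the theorem, with $a_K$ equal to the sum of the squared Gauss–Hermite weights for the standard normal law. ∎
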